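\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}

\title{A near-optimal algorithm for the conjugate of nonconvex bivariate piecewise linear-quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case cost of computing the conjugate of a nonconvex bivariate piecewise linear-quadratic (PLQ) function. Suppose the function has $n$ triangular pieces and no line meets more than $k$ of them. Its conjugate is piecewise quadratic on a subdivision with $O(nk\beta(n))$ edges, carried by $O(nk)$ lines and conics, where $\beta(n)$ grows more slowly than $\log^*n$. A deterministic algorithm computes the conjugate and the convex envelope in $O(nk\beta(n)\log n\log(2n/k))$ time. Conversely, $\Omega(nk)$ distinct curves can be necessary, even for continuous functions.

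Up to logarithmic factors, the cost is thus $n^2$ on general triangulations and $n^{3/2}$ on uniform square grids. In particular, the linear running time and the parabolic subdivision stated by Karmarkar and Lucet do not hold in general. We recover linear time under a locality assumption.
\end{abstract}

\section{Introduction}

The conjugate is a basic transform of computational convex analysis, and applying it twice yields the convex envelope, which global optimization uses as a relaxation. For bivariate piecewise linear-quadratic (PLQ) functions, this raises three questions. Which curves separate the pieces of the conjugate, how many are there, and how fast can they be found?

For data sampled on a grid, the discrete conjugate takes linear time~\cite{Lucet}. For convex bivariate PLQ functions, the conjugate is again PLQ and also takes linear time~\cite{GL,HL}. For one indefinite quadratic on a polytope, Locatelli~\cite{Locatelli} described the convex envelope, and Kumar and Lucet~\cite{KuL} studied the conjugates of its pieces. G\"o\ss{} et al.~\cite{GKKK} recently computed the envelope of $xy$ over nonconvex polygons in polynomial time.

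The closest work is that of Karmarkar and Lucet~\cite{KL1}. They compute the conjugate of a nonconvex PLQ function as the maximum of the conjugates of its pieces, which they show to be piecewise quadratic. They state that the result has a parabolic subdivision and can be computed in linear time on a triangulation. Linearity in the number of edges is also their Conjecture~2. A sequel~\cite{KL2} states that the convex envelope is piecewise rational and computable in linear time. The argument in \cite[Section 3.1]{KL1} assumes that only neighboring pieces compete in the maximum, and that one of two competing expressions is always affine. Both assumptions can fail, and Section~\ref{s:examples} gives counterexamples to these statements on structure and running time.

General results on envelopes of bivariate functions give $O(n^{2+\varepsilon})$ for the size of the conjugate and the time to compute it, for every $\varepsilon>0$~\cite{HS,ASS}. \'O~D\'unlaing~\cite{OD} obtained a bound of the form $n^2\beta(n)$, with $\beta$ as in Section~\ref{s:prelim}, on the size of the convex hull of $n$ disjoint bodies in $\R^3$. His bodies must be smooth, in general position and drawn from a compact family, which excludes our pieces. These bounds do not improve on well-shaped subdivisions.

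We show that the cost is governed by the number $n$ of triangles and the \emph{stabbing number} $k\le n$, the largest number of triangles met by a line. Our contributions are:
\begin{enumerate}
\item[(1)] a proof that the conjugate has $O(nk\beta(n))$ edges, lying on $O(nk)$ lines and conics (Theorem~\ref{t:size});
\item[(2)] a deterministic algorithm for the conjugate and the convex envelope that runs in time $O(nk\beta(n)\log n\log(2n/k))$ (Theorem~\ref{t:alg});
\item[(3)] a locality condition under which linear time is possible (Proposition~\ref{p:local}); and
\item[(4)] a lower bound of $\Omega(nk)$ for every $k$ above an absolute constant, which also holds on uniform grids (Theorem~\ref{t:lower}).
\end{enumerate}
The upper bounds need neither continuity nor general position.

Several of our tools are classical. Like~\cite{OD}, we bound one region at a time by Davenport--Schinzel sequences. Proposition~\ref{p:pairs} uses Clarkson--Shor sampling~\cite{CS}. The algorithm splits the domain as in Preparata's trapezoid method~\cite{Preparata}, merges along a monotone curve as Shamos and Hoey~\cite{SH} do, and uses a simultaneous binary search in the manner of~\cite{OvL}. Example~\ref{e:strip} is related to the quadratic lower bounds for convex hulls of spheres~\cite{BCDDY} and of moving points~\cite{AGHV}.

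Section~\ref{s:prelim} fixes notation, Section~\ref{s:conj} proves the upper bounds, and Section~\ref{s:examples} gives the examples and the lower bound. Section~\ref{s:concl} lists open questions.

\section{Preliminaries}\label{s:prelim}

Let $I_P$ equal $0$ on $P$ and $+\infty$ elsewhere. Our input is
\begin{equation}\label{eq:f}
f=\min_{1\le i\le n}(q_i+I_{T_i}),
\end{equation}
where the $T_i\subset\R^2$ are closed nondegenerate triangles with disjoint interiors and the $q_i$ are polynomials of degree at most two. When the $q_i$ agree on common boundaries, $f$ is PLQ in the sense of \cite[Definition 10.20]{RW}. Polygons with a bounded number of vertices can be triangulated at the cost of a constant factor in $n$ and $k$.

The conjugate $f^*(s)=\max_x(s^Tx-f(x))$ is finite and convex, and $f^{**}$ is the convex envelope of $f$. We call the points attaining this maximum the \emph{maximizers at $s$}. We use the standard identities~\cite{HUL}
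\begin{equation}\label{eq:sub}
\partial f^*(s)=\co\{\text{maximizers at }s\}=\operatorname*{argmin}_x\,\bigl(f^{**}(x)-s^Tx\bigr),
\end{equation}
and the fact that $\partial f^*(s)$ is the convex hull of the limits of gradients of $f^*$ at points tending to $s$.

A semialgebraic set or function has \emph{bounded complexity} if it is described by $O(1)$ polynomials of degree $O(1)$. We use the usual real RAM for curved objects~\cite{SA}, in which an operation on $O(1)$ such objects takes constant time.

A \emph{conic set} is a finite Boolean combination of sets $\{p>0\}\subset\R^2$ with $\deg p\le2$. A \emph{conic partition} is a finite family of conic sets that partitions the plane up to null sets. Its \emph{skeleton} consists of the points having no neighborhood contained, up to a null set, in one member. The skeleton is a finite union of closed arcs of lines and conics.

A point of the skeleton is \emph{regular} if the skeleton coincides near it with a line or a nondegenerate conic. The other points are \emph{vertices}. The components of the set of regular points are \emph{edges}, and their number is the \emph{size} of the partition. Each edge lies on one line or conic and separates two fixed, distinct members. For a conic set $A$, these terms refer to the partition $\{A,\R^2\setminus A\}$, and $|A|$ denotes its size.

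\begin{lemma}\label{l:size}
\begin{enumerate}
\item[(a)] If the skeleton of one conic partition is contained in that of another, the size of the first is at most that of the second. In particular, uniting members does not increase the size.
\item[(b)] A conic partition $\{A_i\}$ has size at most $2\sum_i|A_i|$.
\item[(c)] If $A=B_1\cap B_2=B_1\cap B_3=B_2\cap B_3$ for conic sets $B_1,B_2,B_3$, then $|A|\le2(|B_1|+|B_2|+|B_3|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each component of the complement of the second skeleton lies, up to a null set, in one member of the first partition. So the first skeleton is the closure of a union of whole edges of the second. Each of its edges contains one of them.

(b) An edge $\gamma$ between $A_i$ and $A_j$ lies in an edge of $A_i$ and in an edge of $A_j$. If both continued through an endpoint of $\gamma$, then $A_i$ and $A_j$ would fill a neighborhood of that point, and the point would be regular. Hence $\gamma$ is all, or an end portion, of one of these two edges. Each edge has at most two end portions.

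(c) At a generic point of an edge of $A$, all three sets $B_a$ are present on the side of $A$, and at most one is present on the other side. So two of them have edges along the same curve there, and lie on the same side of it. Conversely, each component of the intersection of two such edges lies within one edge of $A$. On a curve, two families of disjoint arcs have at most as many intersection components as they have arcs in total. Sum over all curves and the three pairs.
\end{proof}

We need the following consequence of the bounds on Davenport--Schinzel sequences~\cite{SA}. Given $d$ functions $\R\to[-\infty,+\infty]$ of bounded complexity, the line can be cut at $O(d\beta(d))$ points so that one function attains the maximum throughout each remaining interval. Here $\beta(d)=2^{\alpha(d)^c}$, where $\alpha$ is the inverse Ackermann function and $c$ is a constant. The function $\beta$ is nondecreasing and $\beta(d)=o(\log^*d)$.

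\begin{lemma}\label{l:sandwich}
Call \emph{leaves} either all lines of a fixed direction, or the arcs that an open wedge cuts from the circles centered at its apex. Let $A_0,\dots,A_d$ be conic sets of bounded complexity. Assume that the leaves cover $A_0$, and that each $A_j$ with $j\ge1$ meets every leaf in a connected, possibly empty, set. Then $|A_0\cap\dots\cap A_d|=O((d+1)\beta(d+1))$.
\end{lemma}

\begin{proof}
Take semialgebraic coordinates $(t,u)$, where $t$ selects the leaf and $u$ runs along it. The set $A_j$ meets leaf $t$ in an interval with endpoints $a_j(t)$ and $b_j(t)$. If it is empty, set $a_j(t)=+\infty$ and $b_j(t)=-\infty$. Cut the $t$-axis into $O((d+1)\beta(d+1))$ intervals, on each of which one index $j$ attains $\max a_j$ and one index $j'$ attains $\min b_j$. Over such an interval, the intersection equals $A_0\cap A_j\cap A_{j'}$ up to a null set. Hence only $O(1)$ edges meet the open strip or annulus spanned by two consecutive intervals. These strips or annuli cover the plane, except possibly the apex.
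\end{proof}

Finally, the Hanani--Tutte theorem~\cite{Tutte} states that a graph is planar if it has a drawing in which any two edges without a common endpoint cross an even number of times.

\section{Computing Conjugates}\label{s:conj}

As in~\cite{KL1}, we start from
\[
f^*=\max_i h_i,\qquad h_i=(q_i+I_{T_i})^*.
\]
We first bound the size of this maximum, and then compute it.

\subsection{Structure of the conjugate}

That each $h_i$ is piecewise quadratic is due to~\cite{KL1}. We need the following form of this fact.

Let $q$ be a polynomial of degree at most two and $P\subset\R^2$ a polytope with $O(1)$ vertices. An \emph{entity} of $P$ is a vertex, an open side, or the interior. It is \emph{active} if $q$ is strictly convex on it; vertices are always active. For an active entity $e$, let $x_e(s)$ maximize $s^Tx-q(x)$ over the affine hull of $e$, and let $g_e(s)$ be the maximum value. Then $x_e$ is affine, $g_e$ has degree at most two, and $\nabla g_e=x_e$.

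\begin{proposition}\label{p:piece}
The function $h=(q+I_P)^*$ satisfies
\[
h(s)=\max\{g_e(s): e\text{ active},\ x_e(s)\in e\}.
\]
The sets $C_e=\{s:x_e(s)\in e,\ g_e(s)=h(s)\}$ form a conic partition of bounded complexity.
\end{proposition}

\begin{proof}
Choose a maximizer $x$ in an entity $e$ of least dimension. It is stationary along $e$, and the Hessian of $q$ along $e$ is positive semidefinite. If that Hessian were singular, the objective would be constant on a line through $x$ in the affine hull of $e$. This would give a maximizer in an entity of smaller dimension. So $e$ is active and $x=x_e(s)$, which proves the formula. Hence the $C_e$ are conic sets of bounded complexity that cover the plane. At a point common to two of them, $h$ has two subgradients, so their overlaps are null.
\end{proof}

Write $x_{i,e}$, $g_{i,e}$ and $C_{i,e}$ for the objects of piece $i$. We break ties by the least index, setting
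\[
D_{ij}=\begin{cases}\{h_i>h_j\}&\text{if }j<i,\\ \{h_i\ge h_j\}&\text{if }j>i,\end{cases}
\qquad
V_{i,e}=C_{i,e}\cap\bigcap_{j\ne i}D_{ij}.
\]
The sets $V_{i,e}$ form a conic partition $\mathcal V$, and $f^*=g_{i,e}$ on $V_{i,e}$. Uniting the members that carry the same polynomial gives \emph{the subdivision of $f^*$}. Computing $f^*$ means listing the edges of this subdivision, each with the polynomials on its two sides.

Call $i\ne j$ \emph{adjacent} if an edge of $\mathcal V$ separates some $V_{i,e}$ from some $V_{j,e'}$. The triangles $T_i$ and $T_j$ may be far apart. Nevertheless, the stabbing number limits the number of such pairs.

\begin{proposition}\label{p:pairs}
There are at most $9nk$ adjacent pairs.
\end{proposition}

\begin{proof}
We may assume $n\ge2$, so that $k\ge2$. For each adjacent pair, choose a point $s$ on an edge between $V_{i,e}$ and $V_{j,e'}$. Near $s$, the function $f^*$ is given by $g_{i,e}$ and $g_{j,e'}$. Thus
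\[
\sigma_{ij}:=\partial f^*(s)=[x_{i,e}(s),x_{j,e'}(s)]
\]
is a segment, possibly a point. Its endpoints lie in $T_i$ and $T_j$, since $s$ is in the closures of $C_{i,e}$ and $C_{j,e'}$.

If two such segments $\sigma=\partial f^*(s)$ and $\sigma'$ meet, then $\sigma$ contains an endpoint of $\sigma'$. Indeed, by~\eqref{eq:sub}, the function $f^{**}(x)-s^Tx$ is affine on $\sigma'$ and attains its global minimum on $\sigma'$. It therefore attains that minimum at an endpoint.

Keep each triangle independently with probability $1/k$. A pair $\{i,j\}$ \emph{survives} if $T_i$ and $T_j$ are kept and no other kept triangle meets $\sigma_{ij}$. This has probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$.

Fix points $c_i\in\inte T_i$. Draw each surviving pair by going straight from $c_i$ to $x_{i,e}(s)$, along $\sigma_{ij}$, and straight to $c_j$. This path lies in $\inte T_i\cup\sigma_{ij}\cup\inte T_j$, so it avoids all other kept triangles. Two surviving pairs with no common index have disjoint segments, by the previous observation, and hence disjoint paths. A small perturbation gives a drawing to which the Hanani--Tutte theorem applies.

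The surviving pairs therefore form a planar graph on the kept triangles. If $E$ is the number of adjacent pairs, taking expectations gives $E/(3k^2)\le3n/k$.
\end{proof}

Next we show that one region has almost linear size in the number of its competitors.

\begin{proposition}\label{p:region}
Let $J$ be a set of $d$ indices different from $i$. Then $W=C_{i,e}\cap\bigcap_{j\in J}D_{ij}$ has size $O((d+1)\beta(d+1))$.
\end{proposition}

\begin{proof}
Put $g=g_{i,e}$. Let $\succ_j$ stand for $>$ if $j<i$, and for $\ge$ if $j>i$. Then
\[
W=C_{i,e}\cap\bigcap_{j\in J}\{g\succ_j h_j\}.
\]
If $e$ is a vertex, $g$ is affine. If $e$ is a side, $g$ is affine on every line normal to $e$. In both cases, all the functions $h_j-g$ are convex along one family of parallel lines, and Lemma~\ref{l:sandwich} applies.

Now let $e=\inte T_i$. An affine change of the variable $x$ transforms $s$ linearly and adds the same linear function to all conjugates, so it preserves sizes. We may thus assume $q_i(x)=\frac12\|x\|^2+\text{const}$. Then $C_{i,e}=\inte T_i$ and
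\begin{equation}\label{eq:disc}
g(s)-\bigl(s^Ty-q_j(y)\bigr)=\tfrac12\|s-y\|^2+q_j(y)-q_i(y).
\end{equation}
For $a=1,2,3$, let $\omega_a$ be the open wedge spanned by $T_i$ at its vertex $v_a$. Define
\[
A_j^a=\{s: g(s)\succ_j s^Ty-q_j(y)\text{ for all }y\in T_j\setminus\omega_a\},
\qquad
B_a=C_{i,e}\cap\bigcap_{j\in J}A_j^a.
\]
The set $T_j\setminus\omega_a$ is a union of at most two polytopes. By Proposition~\ref{p:piece}, $A_j^a$ is a conic set of bounded complexity. For $a\ne b$, the set $\omega_a\cap\omega_b=\inte T_i$ misses $T_j$. Hence $W=B_a\cap B_b$.

Let $s=v_a+\rho(\cos\theta,\sin\theta)$ move along a circular arc in $\omega_a$. Fix $y\notin\omega_a$ with $y\ne v_a$, and let $\theta_y$ be its polar angle about $v_a$. Then
\[
\|s-y\|^2=\text{const}-2\rho\|y-v_a\|\cos(\theta-\theta_y).
\]
For a suitable choice of $\theta_y$ modulo $2\pi$, the difference $\theta-\theta_y$ stays in $(0,2\pi)$. On that interval, $-\cos$ first increases and then decreases. So the strict and nonstrict superlevel sets of~\eqref{eq:disc} on the arc are intervals. The same holds for $y=v_a$, when~\eqref{eq:disc} is constant.

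Intersecting over $y$ shows that $A_j^a$ meets each arc in an interval. Lemma~\ref{l:sandwich} bounds each $|B_a|$, and Lemma~\ref{l:size}(c) then bounds $|W|$.
\end{proof}

\begin{theorem}\label{t:size}
Let $f$ be as in~\eqref{eq:f}, with stabbing number $k$. The partition $\mathcal V$ and the subdivision of $f^*$ have size $O(nk\beta(n))$. Their edges lie on $O(nk)$ lines and conics.
\end{theorem}

\begin{proof}
Let $J_i$ be the set of indices adjacent to $i$, and put $W_{i,e}=C_{i,e}\cap\bigcap_{j\in J_i}D_{ij}$. This set contains $V_{i,e}$.

Consider an edge of $\mathcal V$ with $V_{i,e}$ on one side. On the other side is some $V_{j,e'}$, where either $j\in J_i$, or $j=i$ and $e'\ne e$. In both cases $V_{j,e'}\cap W_{i,e}$ is null. Thus the skeleton of $V_{i,e}$ is contained in that of $W_{i,e}$. Lemma~\ref{l:size}(a) and Proposition~\ref{p:region} give
\[
|V_{i,e}|\le|W_{i,e}|=O((|J_i|+1)\beta(n)).
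\]
A triangle has seven entities, and $\sum_i|J_i|\le18nk$ by Proposition~\ref{p:pairs}. Lemma~\ref{l:size}(b) now bounds the size of $\mathcal V$, and Lemma~\ref{l:size}(a) bounds that of the subdivision.

Every edge lies in the skeleton of some $C_{i,e}$, or of some $D_{ij}$ with $j\in J_i$. These are $O(nk)$ conic sets of bounded complexity.
\end{proof}

\subsection{Algorithm}

The algorithm only ever combines functions whose domains are separated by a line. It has three steps.
\begin{enumerate}
\item Split the domain recursively by lines.
\item Compute the conjugate of the single piece at each leaf of the recursion tree.
\item Going up the tree, compute at each node the maximum of the conjugates of its children.
\end{enumerate}
By Proposition~\ref{p:piece}, Step 2 takes constant time per leaf.

\subsubsection{Step 1}

A node consists of a vertical slab and some triangles clipped to that slab. Clipped pieces with empty interior are discarded. At the root, the slab is the whole plane. A piece is \emph{short} if its original triangle has a vertex in the open slab. Otherwise it crosses the whole slab and is \emph{long}. A node with $m\ge2$ pieces is split in one of two ways.
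\begin{enumerate}
\item[(V)] If at least $m/2$ pieces are short, list the original vertices of its pieces that lie in the open slab, with multiplicity. Cut along the vertical line through their median abscissa.
\item[(H)] Otherwise there are $\ell>m/2$ long pieces, ordered from bottom to top. Split along the top side of long piece number $\lfloor\ell/2\rfloor$. This cuts no piece.
\end{enumerate}
Empty children are omitted. A split takes $O(m\log m)$ time.

\begin{lemma}\label{l:tree}
If node $\nu$ has $m_\nu$ pieces, then $\sum_\nu m_\nu\min(m_\nu,k)=O(nk\log(2n/k))$, where the sum is over the internal nodes.
\end{lemma}

\begin{proof}
Let $w_\nu$ count the pairs formed by a piece of $\nu$ and one of its original vertices in the open slab. At the root $w_\nu=3n$. Each pair passes to at most one child, and each child of a V-node receives at most half of the pairs. At a V-node, $m_\nu\le2w_\nu$. Hence the V-nodes with exactly $j$ proper V-ancestors have at most $6n2^{-j}$ pieces each, and at most $6n$ in total. All V-nodes together contribute at most
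\[
6n\sum_{j\ge0}\min(k,6n2^{-j})=O(nk\log(2n/k)).
\]

At an H-node, one vertical line meets all long pieces, so $m<2\ell\le2k$. Each child has at least $\lfloor\ell/2\rfloor>m/6$ pieces, and hence at most $5m/6$. Consider a maximal connected set of H-nodes whose top node has $m_0$ pieces. Its nodes at depth $d$ have at most $(5/6)^dm_0$ pieces each, and at most $m_0$ in total. The set therefore contributes at most $6m_0^2\le12m_0\min(m_0,k)$. Charge this to the parent of its top node, which is a V-node with at least $m_0$ pieces. Each V-node is charged at most twice.
\end{proof}

\subsubsection{Step 3}

Let $h_L$ and $h_R$ be the conjugates at the two children of a node, with subdivisions $\mathcal S_L$ and $\mathcal S_R$. Let $\mathcal M$ be the conic partition formed by the sets $A\cap\{h_L\ge h_R\}$ for $A\in\mathcal S_L$, and $A\cap\{h_L<h_R\}$ for $A\in\mathcal S_R$.

\begin{proposition}\label{p:merge}
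If $\mathcal S_L$, $\mathcal S_R$ and $\mathcal M$ have size at most $N$, where $N\ge2$, then the subdivision of $\max(h_L,h_R)$ can be computed in $O(N\log N)$ time.
\end{proposition}

\begin{proof}
Choose coordinates in which the pieces of $L$ lie in $\{x_2\le0\}$ and those of $R$ in $\{x_2\ge0\}$. Write $s=(t,u)$. Then $h_L$ is nonincreasing in $u$, and $h_R$ is nondecreasing in $u$. Since the pieces have interior points, $h_L-h_R\to\pm\infty$ as $u\to\mp\infty$. So there is a finite function $\varphi$ with
\[
h_L(t,u)\ge h_R(t,u)\iff u\le\varphi(t).
\]
We follow $\varphi$ by sweeping a vertical line from $t=-\infty$, disregarding finitely many values of $t$ throughout. Cut the input edges into $t$-monotone arcs, and keep the arcs that meet the sweep line in two balanced search trees. These arcs cut the line into intervals, which we take closed below and open above. The \emph{position} of $\varphi$ consists of the intervals $K_L$ and $K_R$ that contain it, together with whether it equals their lower endpoints.

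\emph{Finding the position.} Consider an arc of $\mathcal S_L$ at height $a$ and an arc of $\mathcal S_R$ at height $b$. The values $h_L(t,a)$ and $h_R(t,b)$ are available in constant time. By monotonicity,
\[
h_L(t,a)\ge h_R(t,b)\implies\min(a,b)\le\varphi(t),
\qquad
h_L(t,a)<h_R(t,b)\implies\max(a,b)>\varphi(t).
\]
So one comparison advances the binary search in one of the two trees. Once one search has ended, we know an interval containing $\varphi(t)$ and the polynomial on it, and each step of the other search takes constant time. Applied immediately to the right of a given abscissa, this finds the position there in $O(\log N)$ time.

\emph{Events.} Let $g_L$ and $g_R$ be the polynomials on $K_L$ and $K_R$. A number $u\in K_L\cap K_R$ equals $\varphi(t)$ exactly when $g_L=g_R$ at $(t,u)$ and $g_L<g_R$ immediately above. This condition has bounded complexity. In constant time we obtain $\varphi$ up to the next \emph{event}, where an input arc begins or ends, or the position changes. Changes at isolated values of $t$ are ignored. At each event we update the trees and find the position again.

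To count events, cut the $t$-axis at all vertices, vertical edges, vertical tangents and vertical asymptotes of $\mathcal S_L$, $\mathcal S_R$ and $\mathcal M$. This leaves $O(N)$ open intervals. Over one of them, the edges of each partition are disjoint graphs spanning the interval, and $\varphi$ follows one edge $\gamma$ of $\mathcal M$.

If an arc of $\mathcal S_L$ is somewhere strictly below $\gamma$, it coincides there with another edge of $\mathcal M$. It then coincides with that edge over the whole interval, and so stays strictly below $\gamma$. Every other arc of $\mathcal S_L$ either equals $\gamma$, or is strictly above it except at finitely many points. The symmetric statement holds for $\mathcal S_R$. Hence no event lies inside the interval, and there are $O(N)$ events.

\emph{Output.} Call an arc of $\mathcal S_L$ \emph{visible} while it is strictly below $\varphi$, and an arc of $\mathcal S_R$ visible while it is strictly above $\varphi$. The nonvertical edges of $\mathcal M$ consist of the visible arcs and the graph of $\varphi$.

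Among the arcs that continue through an event, those changing visibility are consecutive in their tree and next to the new position. We list them by walking from that position, skipping newly inserted arcs. Each change marks an end of an edge of $\mathcal M$, so there are $O(N)$ changes in total.

We thus obtain all nonvertical edges of $\mathcal M$, with their labels, in $O(N\log N)$ time. A standard sweep builds their trapezoidal decomposition. The portions of its walls with different labels on their two sides are the vertical edges. Finally, delete the edges with the same polynomial on both sides, and join arcs at regular points. These operations also take $O(N\log N)$ time.
\end{proof}

\begin{theorem}\label{t:alg}
Let $f$ be as in~\eqref{eq:f}, with $n\ge2$ and stabbing number $k$. The conjugate $f^*$ can be computed deterministically, without knowing $k$, in time
\[
O\bigl(nk\,\beta(n)\log n\,\log(2n/k)\bigr).
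\]
Within the same time, one obtains $f^{**}$ on the interior of its domain as $O(nk\beta(n))$ semialgebraic pieces of bounded complexity that overlap only in null sets.
\end{theorem}

\begin{proof}
Consider a node with $m$ pieces and two children. The children have at most $2m$ pieces, each with at most five vertices. These split into at most $6m$ triangles, with stabbing number at most $6\min(m,k)$. Number the triangles of $L$ first. Then $\mathcal M$ is obtained by uniting members of the corresponding partition $\mathcal V$. By Theorem~\ref{t:size} and Lemma~\ref{l:size}(a), Proposition~\ref{p:merge} applies with $N=O(m\min(m,k)\beta(n))$. Summing with Lemma~\ref{l:tree} gives the running time.

For the envelope, refine the subdivision of $f^*$ into $O(nk\beta(n))$ points, arcs and curved trapezoids. For each such cell $c$, put $X_c=\bigcup_{s\in c}\partial f^*(s)$. These sets cover the interior of $\dom f^{**}$. They overlap only where $f^{**}$ has several subgradients, which is a null set. On $\partial f^*(s)$ we have $f^{**}(x)=s^Tx-f^*(s)$.

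Unless $c$ is a vertex of the subdivision, $\partial f^*(s)$ is the convex hull of the gradients of at most two polynomials that are fixed on $c$. Then $X_c$ and the restriction of $f^{**}$ to it have bounded complexity. At a vertex of degree $d$, the set $X_c$ is a polygon with at most $d$ vertices on which $f^{**}$ is affine, and we triangulate it. The degrees sum to $O(nk\beta(n))$.
\end{proof}

\subsection{A linear-time case}

Linear time is possible when competition between pieces is local in the following sense.

\begin{proposition}\label{p:local}
Fix an integer $\kappa$. Let the $T_i$ form a triangulation of a convex polygon $\Omega$, given with its incidences. Assume that every vertex of the triangulation, and every set $\partial f^*(s)$, meets at most $\kappa$ triangles. Then, up to null sets, each $V_{i,e}$ has bounded complexity, and all of them can be computed in $O(n)$ time.
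\end{proposition}

\begin{proof}
Join two triangles if they intersect. This graph has degree less than $3\kappa$, so the set $U_i$ of indices within distance $\kappa$ of $i$ has bounded size. It suffices to show that, up to a null set, only the indices $j\in U_i$ are needed in the definition of $V_{i,e}$.

Suppose $h_i(s)\ge h_j(s)$ for all $j\in U_i$. Let $x\in T_i$ attain $h_i(s)$, and put $\ell(z)=s^Tz-h_i(s)$. Then $\ell\le q_j$ on $T_j$ for $j\in U_i$, and $f^{**}(x)\le\ell(x)$.

A point $z\in\inte\Omega$ close to $x$ lies in a triangle containing $x$, and in some set $\partial f^*(s')$. That set is a convex subset of $\Omega$. So the triangles meeting it form a connected subgraph, and their indices are all in $U_i$. By~\eqref{eq:sub}, the point $(z,f^{**}(z))$ is a convex combination of points $(y,f(y))$ with $y\in\partial f^*(s')$. Hence $f^{**}(z)\ge\ell(z)$.

By convexity along segments from $x$, we get $f^{**}\ge\ell$ on all of $\inte\Omega$. Thus $q_j\ge\ell$ on every $T_j$, and $h_i(s)=f^*(s)$. For almost every $s$ the maximizer is unique. In that case, every $j$ with $h_j(s)=f^*(s)$ satisfies $x\in T_j$ and belongs to $U_i$, so ties are also resolved within $U_i$.
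\end{proof}

\section{Examples}\label{s:examples}

The experiments in~\cite{KL1} use the expression $xy$ on every piece. Our examples let the expression vary. The next lemma builds them from affine and indefinite pieces only.

\begin{lemma}\label{l:marked}
In a triangulation, mark some pairwise disjoint sides. Prescribe a strictly convex quadratic on each marked side and a value at each remaining vertex. These data extend to a continuous PLQ function whose pieces are affine or indefinite. For every $s$, all its maximizers lie in the convex hull of those maximizers that are vertices or lie on marked sides.
\end{lemma}

\begin{proof}
On each triangle, let $\ell$ be the affine interpolant of the vertex values. If the triangle has no marked side, use $\ell$. Otherwise, let $\lambda_1,\lambda_2,\lambda_3$ be barycentric coordinates, where $\lambda_3$ belongs to the vertex $v$ opposite the marked side. Use $q=\ell-c\lambda_1\lambda_2$, with $c>0$ chosen to match the prescribed quadratic. This $q$ is indefinite and equals $\ell$ on the other two sides, so the extension is continuous.

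For $z$ on the marked side and $0\le\mu\le1$,
\[
q(\mu z+(1-\mu)v)-\mu q(z)-(1-\mu)q(v)=c(\mu-\mu^2)\lambda_1(z)\lambda_2(z)\ge0.
\]
So if a point strictly between $z$ and $v$ is a maximizer, then $z$ and $v$ are maximizers too. On affine pieces the assertion is clear.
\end{proof}

\subsection{Hyperbolas and circles}

\begin{example}[Two pieces, no parabolic subdivision]\label{e:hyp}
Split the quadrilateral with vertices $(1,0)$, $(4,0)$, $(0,4)$, $(0,1)$ by a diagonal. Mark its two sides on the axes, and prescribe $f(x,0)=x^2/2$ and $f(0,y)=(y^2-1)/2$. Lemma~\ref{l:marked} gives a continuous function with two indefinite pieces and
\[
f^*(s)=\tfrac12\max(s_1^2,\ s_2^2+1)\qquad\text{for }s\in[1,4]^2.
\]
It is nondifferentiable along an arc of the hyperbola $s_1^2-s_2^2=1$. No finite union of lines and parabolas contains this arc. Hence $f^*$ is not piecewise quadratic on any parabolic subdivision.
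\end{example}

\begin{example}[An envelope that is not piecewise rational]\label{e:circle}
On $[-2,2]^2$, let
\[
f(x)=\tfrac12\|x\|^2+\min\bigl(0,\ |x_1|+|x_2|-\tfrac12\bigr).
\]
For $s\in[-2,2]^2$,
\[
f^*(s)=\tfrac12\max\Bigl(\|s\|^2,\ 1+\sum_{i=1}^2\max(|s_i|-1,0)^2\Bigr)=\tfrac12\max(\|s\|^2,1).
\]
So the unit circle is an edge of the subdivision. On it $\partial f^*(s)=[0,s]$, which gives $f^{**}(x)=\|x\|-\frac12$ for $\|x\|\le1$. This function is not rational on any open set, contrary to \cite[Theorem 10]{KL2}.
\end{example}

\subsection{Lower bounds}

\begin{example}[Quadratic size on a rectangle]\label{e:strip}
Let $m\ge2$ and $\delta=1/(48m^2)$. Cut $[0,m+1]\times[-m,m]$ along the horizontal lines at integer heights, and split each strip by a diagonal. This gives $4m$ triangles. Mark all horizontal sides, and let $G$ be the function of Lemma~\ref{l:marked} with
\[
G(x,j)=\frac{x^2}{2}+\delta j^2\quad(0\le j\le m),
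\qquad
G(x,-i)=\frac{x^2}{2}+\frac{(x-i)^2}{2}-\frac1{16}\quad(1\le i\le m).
\]
Let $s=(t,u)$ with $0\le t\le m+1$. The best point at height $j$ is $(t,j)$, and the best point at height $-i$ is $((t+i)/2,-i)$. Therefore
\[
G^*(t,u)=\frac{t^2}{2}+\max\Bigl(\psi(u),\ \max_{1\le i\le m}p_i(t,u)\Bigr),
\]
where
\[
\psi(u)=\max_{0\le j\le m}(ju-\delta j^2),
\qquad
p_i(t,u)=\frac1{16}-\frac{(t-i)^2}{4}-iu.
\]
For $0<u<2\delta m$ we have $0\le\psi(u)<\delta m^2$, and so $0<\psi(u)+iu<3\delta m^2=1/16$. Hence there is $t_i(u)\in(i,i+\frac12)$ with $p_i(t_i(u),u)=\psi(u)$. At that point every other $p_{i'}$ is negative, because $|t_i(u)-i'|>\frac12$.

Fix $1\le i,j\le m-1$ and take $t=t_i(u)$.
\begin{itemize}
\item If $|u-2\delta j|<\delta$, then $j$ alone attains $\psi(u)$. There are maximizers at the heights $j$ and $-i$. So $G^*$ is nondifferentiable along an arc of the parabola
\[
(i+j)u=\tfrac1{16}+\delta j^2-\tfrac14(t-i)^2.
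\]
Its axis determines $i$, and its leading coefficient determines $i+j$. These $(m-1)^2$ parabolas are thus distinct.
\item If $u=\delta(2j-1)$, then $(t,j-1)$, $(t,j)$ and $((t+i)/2,-i)$ are maximizers. They are not collinear, since $t>i$. By~\eqref{eq:sub}, $G^{**}$ is affine on the triangle they span, with gradient $(t,u)$. These $(m-1)^2$ gradients are distinct.
\end{itemize}
Call the points $(t_i(u),u)$ with $u=2\delta j$ or $u=\delta(2j-1)$ the \emph{special slopes}. By Lemma~\ref{l:marked}, all maximizers at a special slope lie in the interior of the rectangle.
\end{example}

We now place many copies of this example so that they do not interfere.

\begin{theorem}\label{t:lower}
There is a constant $C$ such that, whenever $C\le k\le n$, some continuous PLQ function $f$ with at most $n$ triangles and stabbing number at most $k$ has the following properties.
\begin{enumerate}
\item[(i)] $f^*$ is nondifferentiable along arcs of $\Omega(nk)$ distinct parabolas.
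\item[(ii)] $f^{**}$ agrees with $\Omega(nk)$ distinct affine functions on nonempty open sets.
\end{enumerate}
All pieces are affine or indefinite, and the domain can be taken convex if $k\ge C\log n$.

Such functions also exist on every $a\times b$ grid of unit squares split by diagonals, with $a\le b$ and $b\ge4$. There $n=2ab$, $k=\Theta(b)$, and both counts are $\Omega(ab^2)$.
\end{theorem}

\begin{proof}
\emph{Combining copies.} Cut a convex polygon $\Omega$ into cells by noncrossing chords, and let $F$ be the sum of the distances to the lines of these chords. On each cell $K$, the convex function $F$ equals an affine function $\ell_K$, and $F>\ell_K$ on $\Omega\setminus K$. In particular, the gradients $\sigma_K=\nabla\ell_K$ are distinct.

Suppose that each of $r$ cells contains an affine copy of the triangulated rectangle of Example~\ref{e:strip}, and meets no other copy. Extend these triangulations to a triangulation of $\Omega$ that refines the cells. Let $H$ be given by Lemma~\ref{l:marked}, with the data of $G$ on each copy and a large value at all other vertices. Put $f=F+\varepsilon H$ on $\Omega$.

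Let $s$ be a special slope of the copy in $K$. If the value at the other vertices is large enough, the maximum $\mu$ of $s^Tz-H(z)$ over $K$ is attained only in the interior of the copy. We have
\[
(\sigma_K+\varepsilon s)^Tz-f(z)=\text{const}-(F-\ell_K)(z)+\varepsilon\bigl(s^Tz-H(z)\bigr).
\]
By continuity, $s^Tz-H(z)<\mu$ on a neighborhood of the boundary of $K$. On the rest of $\Omega\setminus K$, the function $F-\ell_K$ is bounded below by a positive constant. So for small $\varepsilon>0$, all maximizers for $f$ at $\sigma_K+\varepsilon s$ lie in the interior of the copy. By compactness, the same holds at nearby slopes. Thus, for $s'$ near $s$, the maximizers for $f$ at $\sigma_K+\varepsilon s'$ are exactly those for the copy at $s'$.

Each copy therefore contributes $(m-1)^2$ affine pieces, and arcs of $(m-1)^2$ parabolas $\sigma_K+\varepsilon\Pi$, where $\Pi$ does not depend on $\varepsilon$. For small $\varepsilon$, affine pieces from different cells have different gradients. An equality $\sigma_K+\varepsilon\Pi=\sigma_{K'}+\varepsilon\Pi'$ with $K\ne K'$ holds for at most one $\varepsilon$, because no nonzero translation preserves a parabola. For a suitable $\varepsilon$, both counts are thus at least $r(m-1)^2$.

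\emph{Grids.} Take the columns as cells and $m=\lfloor b/2\rfloor$. Place a copy on the lowest $2m$ squares of every other column. This is possible because the diagonals in Example~\ref{e:strip} are arbitrary. Then $r=\lceil a/2\rceil$, which gives $\Omega(ab^2)$.

\emph{General $n$ and $k$.} Let $r\ge4$ be a power of two, and let $\Omega$ be a convex $2r$-gon. Cut off the $r$ triangles, or \emph{ears}, at alternate vertices. Repeat on the remaining polygon until a quadrilateral is left. Place a copy in the interior of each ear of the first round, and triangulate without further vertices. There are $O(m)$ triangles in each of these ears and $O(rm)$ in total.

A line that meets the interior of an ear crosses the boundary of the current polygon at a point belonging only to that ear. So it meets the interiors of at most two ears in each round, and the interiors of $O(m+\log r)$ triangles. A closed triangle met by a line has its interior met by one of two nearby parallel lines. Hence the stabbing number is $O(m+\log r)$.

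If we restrict $f$ to the ears of the first round, the maximizers considered above do not change, and the stabbing number becomes $O(m)$. In both cases, choose $m=\Theta(k)$ and $r=\Theta(n/k)$ with suitable constants.
\end{proof}

The lower bound does not depend on how the pieces are stored. Suppose $f^*$ is described by polynomials on regions defined by polynomial inequalities of bounded degree. Then $f^*$ is smooth away from the zero sets of the defining polynomials. By B\'ezout's theorem, each parabola in (i) is a component of one of these zero sets. The description therefore needs $\Omega(nk)$ distinct inequalities, even if regions may be disconnected and all equal pieces are merged. Writing it down takes $\Omega(nk)$ time, which disproves \cite[Conjecture 2]{KL1}. Likewise, (ii) rules out a linear-time algorithm that lists the pieces of the convex envelope.

\section{Conclusion}\label{s:concl}

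For $n$ triangles with stabbing number $k$, the conjugate of a bivariate PLQ function needs $\Theta(nk)$ boundary curves in the worst case. These curves are lines and conics, and parabolas, ellipses and hyperbolas all occur. The conjugate and the convex envelope can both be computed within logarithmic factors of this bound. The main cases are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Subdivision & Curves & Edges & Time\\
\hline
Stabbing number $k$ & $\Theta(nk)$ & $O(nk\beta(n))$ & $O(nk\beta(n)\log n\log(2n/k))$\\
Any triangulation & $\Theta(n^2)$ & $O(n^2\beta(n))$ & $O(n^2\beta(n)\log n)$\\
Uniform square grid & $\Theta(n^{3/2})$ & $O(n^{3/2}\beta(n))$ & $O(n^{3/2}\beta(n)\log^2n)$\\
\hline
\end{tabular}
\end{center}

\subsection{Future Work}

We do not know whether the factor $\beta(n)$ in the number of edges, or the logarithmic factors in the running time, can be removed. Our algorithm is near-optimal in the worst case, but it is not output-sensitive. It would be useful to have a running time close to the size of the particular conjugate being computed. Unbounded pieces and an exact implementation also remain to be treated.

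\end{document}
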